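\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{booktabs,tabularx,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\Vhw}{\hat V_{\textsc{hw}}}
\newcommand{\dto}{\overset{\mathrm{d}}{\to}}

\title{Estimating equations with mixed regressors:\\ a short proof of conditional robust inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

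\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gao and Ding (2026) concerns a misspecified $Z$-estimator when some regressors are held fixed. It states that the estimator is conditionally asymptotically normal and that the sandwich variance estimator is conservative, with an explicit bias. We give a one-page proof from the scalar strong law of large numbers and the Lindeberg--Feller theorem. The key observation is that the estimator is itself the estimand of a design, the one that holds all of the data fixed. The variance plus the bias has the same limit under every design, and under this particular design it equals the sandwich estimator. The variance formula therefore needs no argument of its own, and conditioning enters only at the last step. The proof gives almost sure conclusions and needs only second moments.
\end{abstract}

\section{Introduction to conditional inference with misspecified models}\label{sec:intro}

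Under misspecification, the choice of which regressors to hold fixed changes both the parameter being estimated and the variance of the estimator. The Huber--White (HW) variance estimator is consistent when nothing is held fixed \citep{Huber1967,White1982}. \citet{AIZ2014} showed that it is generally too large for a parameter defined conditionally on covariates. \citet[Theorem 2.3]{GaoDing2026} stated the corresponding result for the conditional distribution given any subset of the regressors. Their theorem contains the random and fixed designs as special cases, and it underlies their analysis of regression adjustment in experiments.

Two routes to conditional normality are available. \citet{GaoDing2026} rebuild the classical theory of \citet{NeweyMcFadden1994} under the conditional law, where the observations are not identically distributed and the target moves with $n$. They derive a conditional uniform law of large numbers and a conditional plug-in lemma, and then treat consistency, normality and the sandwich in turn. \citet[Proposition 3.1 and Theorem 3.4]{JR2024} expand the estimator and the conditional parameter separately around the population parameter, subtract, and invoke a conditional central limit theorem. They assume second derivatives and fourth moments. Both arguments control conditional probabilities only in probability over the fixed regressors, although the theorem of \citet{GaoDing2026} asserts normality for almost every sequence of them.

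Our first contribution is a shorter proof. We treat the estimator and the conditional estimand as one object, so that a single convergence argument gives the consistency of both and the whole variance formula. This argument is carried out along sample paths. Since an event of probability one keeps probability one under almost every conditional law, nothing has to be proved again after conditioning. One elementary lemma supplies every almost sure limit, including Lindeberg's condition.

Our second contribution is what the same proof gives at no extra cost: normality for almost every sequence of fixed regressors, almost sure convergence in the variance formula, and a second moment condition in place of one of order $2+\delta$.

Table \ref{tab:overview} compares the proofs. Section \ref{sec:Z} states the theorem and shows that it covers the result of \citet{GaoDing2026}. Section \ref{sec:OLS} specializes it to least squares, and Section \ref{sec:disc} discusses its scope. The Supplementary Material at the end gives all proofs.

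\begin{table}[ht]
\centering\small
\caption{Overview of the two proofs}\label{tab:overview}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{GaoDing2026} & This paper\\
\midrule
Averages & uniform law, its conditional version, and a plug-in lemma by equicontinuity & one lemma from the scalar strong law\\
Consistency & separation around a moving target & every limit point is the population root\\
Sandwich & separate conditional argument & the same limit, read at two designs\\
Normality & mean value identity and Lyapunov's condition & mean value identity and the same lemma\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Notation}
The vectors $w,w_1,w_2,\ldots$ are independent and identically distributed (i.i.d.), with $w=(y,x)$ and $x=(x_1,x_2)$. A \emph{design} is a subvector $u$ of $w$, namely the part held fixed. We write $U=(u_1,u_2,\ldots)$. For a function of $w_1,\ldots,w_n$, conditioning on $U$ is the same as conditioning on $u_1,\ldots,u_n$. Conditional expectations are integrals against a regular conditional distribution of $w$ given $u$. For a function $f(w;b)$, always taken to be measurable in $w$, put
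\[
\E f(b)=\E[f(w;b)],\qquad \E_n^u f(b)=\frac1n\sum_{i=1}^n\E[f(w_i;b)\mid u_i].
\]
A random value of $b$ is substituted after integrating. Note that $\E_n^w$ is the ordinary sample average. We write $\nabla$ for the Jacobian in $b$, $\V$ for variance, and $v^{\otimes2}=vv^\T$. Norms are Euclidean for vectors and operator norms for matrices.

\section{Robust inference under a general design}\label{sec:Z}

\subsection{Random design}

Let $\psi(w;b)\in\mathbb R^p$ be an estimating function, with $b\in\Theta\subset\mathbb R^p$. The $Z$-estimator $\hat\beta$ is a root of $\E_n^w\psi$ in $\Theta$, and the HW variance estimator is defined by
\[
n\Vhw=\hat\Gamma^{-1}\,\E_n^w\psi^{\otimes2}(\hat\beta)\,\hat\Gamma^{-\T},
\qquad \hat\Gamma=\E_n^w\nabla\psi(\hat\beta).
\]
We use the classical random-design conditions for every design.

\begin{assumption}\label{asu}
\begin{enumerate}[(a)]
\item $\Theta$ is compact, and $\E\psi$ has exactly one root $\beta^\rr$ in $\Theta$.
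\item Almost surely $\psi(w;\cdot)$ is continuous on $\Theta$, and $\E\sup_{\Theta}\|\psi\|<\infty$.
\item Almost surely $\psi(w;\cdot)$ is continuously differentiable on an open ball $\mathscr N\subset\Theta$ centered at $\beta^\rr$.
\item $\E\sup_{\mathscr N}\|\psi\|^2<\infty$ and $\E\sup_{\mathscr N}\|\nabla\psi\|<\infty$.
\item $\Gamma^\rr=\E\nabla\psi(\beta^\rr)$ is nonsingular.
\end{enumerate}
\end{assumption}

The random-design variance is $V^\rr=(\Gamma^\rr)^{-1}\,\E\psi^{\otimes2}(\beta^\rr)\,(\Gamma^\rr)^{-\T}$.

\subsection{Fixed and mixed designs}

Under design $u$, the estimand $\beta^u$ is a root of $\E_n^u\psi$ in $\Theta$, chosen as a measurable function of $u_1,\ldots,u_n$. Like \citet{GaoDing2026}, we make the existence of $\hat\beta$ and $\beta^u$ part of their definition. Remark \ref{rem:exist} shows that it is automatic for large $n$. Define
\[
\mu(u;b)=\E[\psi(w;b)\mid u],\qquad \xi(w;b)=\psi(w;b)-\mu(u;b),\qquad \Gamma^u=\E_n^u\nabla\psi(\beta^u).
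\]
The conditional variance and the bias are
\[
V^u=(\Gamma^u)^{-1}\,\E_n^u\xi^{\otimes2}(\beta^u)\,(\Gamma^u)^{-\T},
\qquad
B^u=(\Gamma^u)^{-1}\,\E_n^u\mu^{\otimes2}(\beta^u)\,(\Gamma^u)^{-\T}.
\]
We suppress the dependence of $\beta^u,\Gamma^u,V^u,B^u$ on $n$. For the mixed design $u=x_2$, they are exactly the quantities $\beta^\mm,\Gamma^\mm,V^\mm,B^\mm$ of \citet{GaoDing2026}. The fixed design is $u=x$, and the random design has $u$ empty. Finally, put
\[
V^u_\infty=(\Gamma^\rr)^{-1}\,\E\xi^{\otimes2}(\beta^\rr)\,(\Gamma^\rr)^{-\T}.
\]

\begin{theorem}\label{thm}
Under Assumption \ref{asu}, the following hold for every design $u$.
\begin{enumerate}[(a)]
\item $n\Vhw-V^u-B^u\to0$ almost surely, and hence in conditional probability given almost every $U$.
\item For almost every $U$, we have $V^u\to V^u_\infty$ and $\sqrt n(\hat\beta-\beta^u)\mid U\dto\mathcal N(0,V_\infty^u)$.
\item If $V^u_\infty$ is nonsingular and $\Phi$ is the distribution function of $\mathcal N(0,I)$, then
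\[
\sup_{t\in\mathbb R^p}\Bigl|\mathbb P\bigl\{(V^u)^{-1/2}\sqrt n(\hat\beta-\beta^u)\le t\mid U\bigr\}-\Phi(t)\Bigr|\to0\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

With $u=x_2$, parts (a) and (c) give the two conclusions of \citet[Theorem 2.3]{GaoDing2026}. Taking $u$ empty or $u=x$ gives their Theorems 2.1 and 2.2. Because $B^u$ is positive semidefinite, part (a) says that $\Vhw$ is conservative.

\subsection{Full design}

The proof also uses the design $u=w$, which holds the outcome fixed too. It is useless for inference, but its estimand is the estimator: we may take $\beta^w=\hat\beta$. A conditional second moment is a conditional variance plus a squared conditional mean, so
\begin{equation}\label{eq:key}
V^u+B^u=(\Gamma^u)^{-1}\,\E_n^u\psi^{\otimes2}(\beta^u)\,(\Gamma^u)^{-\T}.
\qquad\text{In particular,}\quad V^w+B^w=n\Vhw.
\end{equation}
Theorem \ref{thm}(a) thus follows once we know that the limit of $V^u+B^u$ does not depend on $u$.

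Several ingredients come from earlier work. \citet{Buja2019} view the population parameter, the conditional parameter and the estimator as values of one functional, and \eqref{eq:key} extends this view to the variance formula. The method of Lemma \ref{lem}, suprema over shrinking neighborhoods, is due to \citet{Wald1949}. It also underlies the uniform strong law of \citet{Jennrich1969} and the fixed-design consistency results of \citet{BSS2025}. \citet{Kuchibhotla2018} separates the deterministic part of $Z$-estimation from the probabilistic part. The mean value identity is classical, and checking Lindeberg's condition by the strong law is familiar from the bootstrap of the mean \citep[Chapter 23]{vdV1998}.

\subsection{Comparison of the assumptions}\label{sec:compare}

\citet{GaoDing2026} assume that $\Theta$ is compact and that Assumption \ref{asu}(b) holds. They place their other conditions at the moving target $\beta^\mm$, on a neighborhood $\mathscr N_0$ where $\psi(w;\cdot)$ is continuously differentiable. With $u=x_2$, those conditions and the presence of $(V^\mm)^{-1/2}$ in their statement require the following quantities to be finite:
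\begin{enumerate}[(i)]
\item $\sup\{\|\E_n^u\psi(b)\|^{-1}:b\in\Theta,\ \|b-\beta^\mm\|\ge\varepsilon\}$, for each $\varepsilon>0$;
\item $1/\operatorname{dist}(\beta^\mm,\mathbb R^p\setminus\mathscr N_0)$;
\item $\E_n^u\sup_{\mathscr N_0}\|\psi\|^{2+\delta}$, for some $\delta>0$, and $\E_n^u\sup_{\mathscr N_0}\|\nabla\psi\|$;
\item $\|(\Gamma^\mm)^{-1}\|$ and $\|(V^\mm)^{-1}\|$.
\end{enumerate}
Their statement leaves the dependence on $n$ implicit. Their proof treats these quantities as bounded: (i) for consistency, (ii) for the Taylor expansion, and (iii) and (iv) for Lyapunov's condition and Slutsky's theorem. Much less than boundedness already implies our hypotheses.

\begin{proposition}\label{prop}
Suppose that $\Theta$ is compact, Assumption \ref{asu}(b) holds, and $\psi(w;\cdot)$ is almost surely continuously differentiable on an open set $\mathscr N_0\subset\Theta$. If none of the quantities in (i)--(iv) tends to infinity almost surely, then Assumption \ref{asu} holds and $V_\infty^{u}$ is nonsingular for $u=x_2$.
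\end{proposition}

Theorem \ref{thm} therefore contains their theorem, whether the bounds are understood in probability or along almost every sequence of fixed regressors. Proposition \ref{prop} serves only this comparison and is not used to prove Theorem \ref{thm}.

\begin{remark}
Finiteness of (i)--(iv) for each $n$ separately would not be enough for the theorem. Let $y,x_1,x_2$ be independent and uniform on $[-1,1]$, let $\Theta=[-3,3]^2$, and let
\[
\psi(w;b)=(y+x_2-b_1,\ b_1x_1-b_2)^\T.
\]
With bars denoting sample means, $\beta^\mm=(\bar x_2,0)^\T$, $\Gamma^\mm=-I$ and $V^\mm=\operatorname{diag}(1,\bar x_2^2)/3$. Thus (i)--(iv) are almost surely finite for every $n$, with $\mathscr N_0$ the interior of $\Theta$. The second coordinate of $(V^\mm)^{-1/2}\sqrt n(\hat\beta-\beta^\mm)$ is
\[
\sqrt{3n}\,\bar x_1(\bar y+\bar x_2)/|\bar x_2|\ \dto\ Z_1(Z_0+Z_2)/|Z_2|,
\]
where the $Z_j$ are independent standard normal variables. The limit has no finite mean. Conditional convergence to $\mathcal N(0,I)$ would imply unconditional convergence to the same law, so it fails.
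\end{remark}

\section{Least squares as a special case}\label{sec:OLS}

Ordinary least squares has $\psi(w;b)=x(y-x^\T b)$ with $b\in\mathbb R^p$ unrestricted, and $\Vhw$ is then the Eicker--Huber--White estimator.

\begin{corollary}\label{cor}
If $\E y^4<\infty$, $\E\|x\|^4<\infty$ and $\E xx^\T$ is positive definite, then Theorem \ref{thm}(a)--(c) hold for least squares under every design.
\end{corollary}

Corollary \ref{cor} corresponds to Theorems 3.1--3.3 of \citet{GaoDing2026}. The weaker moment condition matters here, because fourth moments of $(y,x)$ guarantee a second moment for $\psi$ but none of higher order.

\section{Discussion}\label{sec:disc}

The proof uses two properties of the design. First, $\E_n^u$ is an average against a probability measure and obeys the strong law with limit $\E$. This accounts for consistency, the variance formula and Lindeberg's condition. Second, the observations remain independent given $U$, which is needed only for the central limit theorem.

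The theorem applies to i.i.d.\ clusters of a common size by treating each cluster as one observation. We have not treated the clusters of unequal fixed sizes in Section 5 of \citet{GaoDing2026}, where the summands are not identically distributed and a different strong law would be needed.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large\bfseries Supplementary Material
\end{center}

Section \ref{sec:proofZ} proves the results of Section \ref{sec:Z}, and Section \ref{sec:proofOLS} proves Corollary \ref{cor}.

Besides the strong law for i.i.d.\ real variables and Slutsky's theorem, we use two textbook facts \citep[Proposition 2.27 and Lemma 2.11]{vdV1998}.
\begin{itemize}
\item \emph{Lindeberg--Feller.} For each $n$, let $\xi_{n1},\ldots,\xi_{nn}$ be independent centered random vectors. If $n^{-1}\sum_i\V(\xi_{ni})\to\Delta$ and $n^{-1}\sum_i\E[\|\xi_{ni}\|^2 1(\|\xi_{ni}\|>\varepsilon\sqrt n)]\to0$ for all $\varepsilon\in(0,1]$, then $n^{-1/2}\sum_i\xi_{ni}\dto\mathcal N(0,\Delta)$.
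\item \emph{P\'olya.} If random vectors converge in distribution and the limiting distribution function is continuous, then their distribution functions converge uniformly.
\end{itemize}

\section{Proofs for Section \ref{sec:Z}}\label{sec:proofZ}

\subsection{The main theorem}

\begin{lemma}\label{lem}
Let $f(w;\cdot)$ be almost surely continuous on a set $K\subset\mathbb R^d$, with $\E\sup_K\|f\|<\infty$. For each design $u$, there is an event of probability one on which
\[
\E_n^uf(b_n)\to\E f(b)\qquad\text{for all $b\in K$ and all sequences $b_n\to b$ in $K$.}
\]
\end{lemma}

\begin{proof}
Working entry by entry, take $f$ real. For each of the countably many open balls $O$ that have rational center and radius and meet $K$, let $f_O(w)=\sup_{b\in O\cap K}f(w;b)$, which is measurable by continuity. The variables $\E[f_O(w_i)\mid u_i]$ are i.i.d.\ with mean $\E f_O$. By the strong law, almost surely $\E_n^uf_O\to\E f_O$ for all $O$. On this event, if $b_n\to b\in O$, then $\limsup_n\E_n^uf(b_n)\le\E f_O$. As $O$ shrinks to $b$, the right side tends to $\E f(b)$ by dominated convergence. The same argument for $-f$ gives the lower bound.
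\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
All limits before the last step hold almost surely under the joint law of the data. For almost every $U$, they then also hold almost surely given $U$, because $\mathbb P(A)=1$ implies $\mathbb P(A\mid U)=1$ almost surely.

\medskip\noindent\textbf{The variance formula.}
Suppose that a subsequence of $\beta^u$ converges to $b$. Lemma \ref{lem} for $\psi$, with the other terms of the sequence replaced by $b$, gives $\E\psi(b)=0$, so $b=\beta^\rr$. Since $\Theta$ is compact, $\beta^u\to\beta^\rr$. Lemma \ref{lem} for $\nabla\psi$ and $\psi^{\otimes2}$ on $\mathscr N$, together with \eqref{eq:key}, now gives
\[
\Gamma^u\to\Gamma^\rr,\qquad V^u+B^u\to V^\rr.
\]
This holds for every design. For $u=w$ it says that $\hat\beta\to\beta^\rr$ and $n\Vhw\to V^\rr$, which proves (a).

\medskip\noindent\textbf{Linearization.}
Put $\xi_{ni}=\xi(w_i;\beta^u)$. As $\E_n^u\psi(\beta^u)=0$, we have $\E_n^w\psi(\beta^u)=n^{-1}\sum_i\xi_{ni}$. For large $n$, both $\hat\beta$ and $\beta^u$ lie in $\mathscr N$, so $\E_n^w\psi(\hat\beta)=0$ gives
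\begin{equation}\label{eq:lin}
G_n\sqrt n(\hat\beta-\beta^u)=-\frac1{\sqrt n}\sum_{i=1}^n\xi_{ni},
\qquad G_n=\int_0^1\E_n^w\nabla\psi\bigl(\beta^u+t(\hat\beta-\beta^u)\bigr)\,\mathrm dt.
\end{equation}
By Lemma \ref{lem}, the integrand tends to $\Gamma^\rr$ along every sequence $t_n\in[0,1]$, hence uniformly in $t$. Thus $G_n\to\Gamma^\rr$.

\medskip\noindent\textbf{Lindeberg's condition.}
Let $F=\sup_{\mathscr N}\|\psi\|$. On $\mathscr N$, the function $\xi(w;\cdot)$ is almost surely continuous by dominated convergence, and its norm is at most the square-integrable variable $F+\E[F\mid u]$. So Lemma \ref{lem} applies to $\xi^{\otimes2}$, and also to
\[
\ell(w;b,s)=\|\xi(w;b)\|^2\min\{1,s\|\xi(w;b)\|\},\qquad (b,s)\in\mathscr N\times[0,1].
\]
It gives $\E_n^u\xi^{\otimes2}(\beta^u)\to\Delta:=\E\xi^{\otimes2}(\beta^\rr)$, and therefore $V^u\to V^u_\infty$. It also gives, for all $\varepsilon\in(0,1]$,
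\[
\frac1n\sum_{i=1}^n\E\bigl[\|\xi_{ni}\|^2 1(\|\xi_{ni}\|>\varepsilon\sqrt n)\mid U\bigr]
\le\varepsilon^{-1}\,\E_n^u\ell(\beta^u,n^{-1/2})\to\varepsilon^{-1}\,\E\ell(\beta^\rr,0)=0.
\]

\medskip\noindent\textbf{Conditioning.}
Fix any $U$ given which the limits above hold almost surely. Then $\beta^u$ and $V^u$ are nonrandom, and $\xi_{n1},\ldots,\xi_{nn}$ are independent and centered, with average variance $\E_n^u\xi^{\otimes2}(\beta^u)\to\Delta$. By the Lindeberg--Feller theorem, $n^{-1/2}\sum_i\xi_{ni}\dto\mathcal N(0,\Delta)$. Slutsky's theorem in \eqref{eq:lin} gives (b). If $V^u_\infty$ is nonsingular, then $(V^u)^{-1/2}\to(V^u_\infty)^{-1/2}$, and P\'olya's theorem gives (c).
\end{proof}

\subsection{Results on the assumptions}

\begin{proof}[Proof of Proposition \ref{prop}]
By Lemma \ref{lem}, almost surely every limit point of $\beta^\mm$ is a root of $\E\psi$, so a root exists. Suppose that $b\ne b'$ are both roots. For each $n$, one of them is at distance at least $\varepsilon=\|b-b'\|/2$ from $\beta^\mm$, while $\E_n^u\psi(b)$ and $\E_n^u\psi(b')$ tend to zero. Then (i) diverges almost surely, a contradiction. Hence the root $\beta^\rr$ is unique, and $\beta^\mm\to\beta^\rr$ almost surely.

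If $\beta^\rr\notin\mathscr N_0$, then (ii) is at least $1/\|\beta^\mm-\beta^\rr\|$ and diverges. So $\mathscr N_0$ contains a ball $\mathscr N$ centered at $\beta^\rr$. By the strong law for nonnegative variables, the averages in (iii) converge almost surely to the unconditional expectations, whether finite or not. These expectations must therefore be finite, which gives Assumption \ref{asu}(d).

Lemma \ref{lem} now gives $\Gamma^\mm\to\Gamma^\rr$. A singular limit would make $\|(\Gamma^\mm)^{-1}\|$ diverge, so Assumption \ref{asu} holds in full. Finally, $V^\mm\to V_\infty^u$ by Theorem \ref{thm}(b), and this limit is nonsingular for the same reason.
\end{proof}

\begin{remark}\label{rem:exist}
Under Assumption \ref{asu}, almost surely $\E_n^u\psi$ has a root in $\Theta$ for all large $n$, under any design including $u=w$. This follows from the usual contraction argument. Put $T_n(b)=b-(\Gamma^\rr)^{-1}\E_n^u\psi(b)$ and $r_n=2\|T_n(\beta^\rr)-\beta^\rr\|$. Assumption \ref{asu}(d) permits differentiation under the integral, so $\nabla T_n=I-(\Gamma^\rr)^{-1}\E_n^u\nabla\psi$. By Lemma \ref{lem}, $r_n\to0$, and $\nabla T_n\to0$ uniformly on the closed ball of radius $r_n$ about $\beta^\rr$. For large $n$, the map $T_n$ is thus $1/2$-Lipschitz on this ball and sends it into itself. Its fixed point is a root. Theorem \ref{thm} therefore covers any measurable rule that returns a root whenever one exists.
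\end{remark}

\section{Proof for Section \ref{sec:OLS}}\label{sec:proofOLS}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\Theta$ be the closed unit ball about $\beta^\rr=(\E xx^\T)^{-1}\E xy$, and let $\mathscr N$ be its interior. We have $\nabla\psi=-xx^\T$, and $\sup_\Theta\|\psi\|\le\|x\||y|+(\|\beta^\rr\|+1)\|x\|^2$ is square integrable. Hence Assumption \ref{asu} holds. By the strong law, the unrestricted root $(\E_n^uxx^\T)^{-1}\E_n^uxy$ tends to $\beta^\rr$ almost surely under every design, including $u=w$. It therefore lies in $\Theta$ for all large $n$, and Theorem \ref{thm} applies.
\end{proof}

\end{document}
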